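\documentclass[pre,onecolumn,a4paper,noshowpacs]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Limits of cross-situational lexicon acquisition from noisy multi-word utterances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When one word is uttered per trial, out-of-context words make cross-situational learning impossible at a critical noise level $\gamma_c$. We study utterances of up to $W$ words, whose referents may go missing in a correlated way known to the learner. We take a large lexicon of $N$ words, fixed $W$, and random contexts that hold a fixed fraction of the objects. For any corpus in which pairs of words are not repeated too often, the learnable words maximize an explicit supermodular function, apart from $o(N)$ words and those at threshold. For exchangeable noise and uniform word frequencies, the optimal error drops from one to zero at $T^*=N\ln N/D_W$ trials. The relative entropy $D_W$ remains positive at $\gamma_c$ unless the referents go missing independently. With correlated noise, counting co-occurrences is slower by a factor that is infinite at $\gamma_c$. Yet away from $\gamma_c$ its threshold is optimal among learners that recall only a small fraction of the contexts, and at $\gamma_c$ statistics of bounded order need on the order of $N^2$ trials. Finally, we find a word-frequency law under which a polynomial-time associative algorithm learns almost all words at the threshold $T^*$, which no corpus and no learner can improve.
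\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

How much of a lexicon can be learned by observation alone is a long-standing dispute in the study of language acquisition. One side points to experiments in which people work out the meanings of words by combining many ambiguous scenes, a strategy called cross-situational learning \cite{Yu07}. The other side replies that everyday speech is often about things that are not there, so that most scenes are uninformative or misleading \cite{Gleitman90,Medina11}.

The mathematical side of this question has been studied in a minimal scenario, in which one of $N$ words is uttered in a context of $C+1$ out of $N$ objects \cite{Smith06,Blythe10}. Tilles and Fontanari \cite{TF12} obtained the learning rates of the minimal associative algorithm, which assigns to each word the object that has accompanied it most often. They also observed that if the referent is missing with probability $\gamma$, then no algorithm can learn at
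\begin{equation}\label{gc}
\gamma_c=1-(C+1)/N ,
\end{equation}
and they read this as a limit of cross-situational learning as a whole. A companion paper describes the critical behavior near $\gamma_c$ and asks whether interactions between words would change it \cite{TF12b}. Later analyses have added mutual exclusivity \cite{Reisenauer13}, unbounded referential uncertainty \cite{Blythe16} and forgetting \cite{Holehouse18}, still with one word per trial. Experiments, like natural speech, present several words at once. For an algorithm that learns words separately this only rescales time \cite{TF12}.

For other learners it changes the problem. The referents of a sentence about yesterday's walk tend to be missing together, so a familiar word tells the listener whether the scene can be trusted for the other words. We work out the consequences for utterances of up to $W$ words, assuming that confounding objects are drawn uniformly and that the learner knows the noise law. We first give the optimal learning rate in closed form when uniformly sampled utterances are either entirely in or entirely out of context. It has no singularity at $\gamma_c$. Our main results concern large lexicons with fixed $W$ and $C$ proportional to $N$, the scaling regarded as the more realistic one in Ref.\ \cite{TF12}.

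Theorem \ref{th:ideal} identifies the learnable words, up to $o(N)$ words and a threshold window, for arbitrary noise laws and any sequence of utterances that does not repeat pairs of words too often. For exchangeable noise and uniform sampling it yields a discontinuous transition at $T^*=N\ln N/D_W$ trials, where $D_W$ is the information carried by one utterance. The barrier at $\gamma_c$ survives only if the referents go missing independently.

We then ask, for exchangeable noise and randomly sampled words, how much of this a modest learner can achieve. Theorem \ref{th:boot} shows that an associative algorithm that weighs each trial by the words it already knows keeps advancing as long as an explicit quantity $\Lambda_h$ exceeds one. Theorem \ref{th:stall} shows that where $\Lambda_h$ falls below one, among words of frequency $O(1/N)$ that are heard $O(\ln N)$ times, every learner with sufficiently limited recall stalls. Under uniform sampling and correlated noise this leaves a gap to the ideal learner. At $\gamma_c$, statistics of bounded order need on the order of $N^2$ trials (Theorem \ref{th:order}). An explicit skewed frequency law closes the gap completely (Theorem \ref{th:law}). This is of interest because skewed frequencies hinder learning in earlier analyses \cite{Blythe10,Vogt12} but can help it in experiments \cite{Hendrickson19}.

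Section \ref{sec:task} defines the scenario and Sect.\ \ref{sec:ideal} treats the ideal learner. The associative algorithm is analyzed in Sect.\ \ref{sec:boot}, limited recall in Sect.\ \ref{sec:recall}, and word frequencies in Sect.\ \ref{sec:law}. Section \ref{sec:disc} relates the results to earlier work and says what remains open.

\section{Learning scenario with multi-word utterances}\label{sec:task}

Words and objects are labeled by $[N]=\{1,\ldots,N\}$, and the lexicon is a uniformly random bijection $\pi$ from words to objects. Trial $t=1,\ldots,T$ consists of an utterance $A_t$, which is a set of at most $W$ words, and a context $X_t$, which is a set of $K=C+1$ objects with $W\le K\le N-W$. The sequence of utterances, called the corpus, is independent of $\pi$.

Given the corpus and $\pi$, the contexts are generated independently as follows. A pattern $Y_t\in\{0,1\}^{A_t}$ is drawn from a noise law $\nu_t$. Then $X_t$ is drawn uniformly among the $K$-sets that, for each $h\in A_t$, contain $\pi(h)$ exactly when $Y_t(h)=1$. The learner knows $\nu_t$ and sees $A_t$ and $X_t$, but not $Y_t$. It names a word if it assigns the correct object to it. Its learning error is the expected fraction of words it fails to name.

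We call the noise \emph{exchangeable} if all the $\nu_t$ are marginals of one permutation-invariant law $\nu$ on $\{0,1\}^W$. Each referent is then missing with the same probability $\gamma$. The main example is \emph{displaced speech}: with probability $\gamma$ all the referents are missing, and otherwise all are present. For exchangeable noise and uniformly sampled words, the contexts that accompany a given word are distributed exactly as in Ref.\ \cite{TF12}. At $\gamma_c$ they are uniform, so a learner that judges each word by those contexts alone has error $1-1/N$ forever.

\section{Ideal learner}\label{sec:ideal}

\subsection{Learning rate for a finite lexicon}\label{sec:rate}

We begin with the limit studied in Ref.\ \cite{TF12}, in which $T\to\infty$ at fixed $N$ and $C$.

\begin{proposition}\label{pr:rate}
Consider displaced speech, with utterances that are independent uniform sets of $W\ge2$ words. Let $N$ exceed a constant depending only on $W$. For all $K$ with $W\le K\le N-W$ and all $\gamma\in[0,1]$, the least possible learning error is $e^{-\alpha T+O(1)}$ as $T\to\infty$, where
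\begin{equation}\label{alpha}
\alpha=-\ln\left[1-\frac{2W\left[(1-\gamma)(N-K)+\gamma K\right]}{N(N-1)}\right]>0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $P_S$ be the law of the context when the set of referents is $S$. Let $\omega_j=\sum_X\sqrt{P_S(X)P_{S'}(X)}$ be the affinity of two such laws with $|S\setminus S'|=j$. For $j<W$ the sets intersect, so the laws coincide on their common support. In terms of falling factorials,
\[
\omega_j=(1-\gamma)\frac{(K-W)_j}{(N-W)_j}+\gamma\frac{(N-K-W)_j}{(N-W)_j}.
\]
Hence $1-\omega_j\ge\beta$ for $1\le j<W$, where $\beta=1-\omega_1=[(1-\gamma)(N-K)+\gamma K]/(N-W)$. Two sets at distance one are both disjoint from some third set, so the triangle inequality for the Hellinger distance $\sqrt{1-\omega}$ gives $1-\omega_W\ge\beta/4$.

Put $P_0=2W(N-W)/[N(N-1)]$, so that $e^{-\alpha}=1-P_0\beta$. Take a lexicon that differs from $\pi$ on $m\ge2$ words, and let $j$ be the distance between the two sets of referents of a random utterance. If $m\le N/2$, then $j=1$ with probability at least $m\binom{N-m}{W-1}/\binom NW$. This bound is log-concave in $m$, equals $P_0$ at $m=2$, and tends to $W2^{-W}$ at $m=\lfloor N/2\rfloor$. It is therefore at least $P_0$ for large $N$. If $m>N/2$, then $j\ge1$ with probability at least $(N-W)/[2(N-1)]\ge4P_0$. In both cases the affinity of the two lexicons for one trial is at most $e^{-\alpha}$. So maximum likelihood errs with probability at most $N!\,e^{-\alpha T}$.

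Conversely, reveal the referents of all words but two. With probability $e^{-\alpha T}$ the two remaining lexicons have equal likelihood, and the expected error is then at least $1/N$.
\end{proof}

\subsection{Learning a large lexicon from an arbitrary corpus}\label{sec:corpus}

From now on $N\to\infty$ with $W$ and $\kappa=K/N\in(0,1)$ fixed, so that $\gamma_c=1-\kappa$. The tolerance $\eta\in(0,1)$ is fixed too. Constants may depend on $W$, $\kappa$, $\eta$ and, for exchangeable noise, on $\nu$. We write whp for ``with probability tending to one.''

Let $Q$ be the uniform law on contexts, and let $\mu$ be the law of independent bits of mean $\kappa$. Under $Q$, a pattern $y$ of presence on at most $2W$ given objects has probability $Q(y)=\mu(y)[1+O(1/N)]$. The likelihood of a lexicon $\sigma$ in trial $t$, relative to $Q$, is
\begin{equation}\label{L}
L_t(\sigma)=\nu_t(y)/Q(y)\le B,\qquad B=2\min(\kappa,1-\kappa)^{-W},
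\end{equation}
where $y$ is the pattern of $X_t$ on the objects $\sigma(h)$, $h\in A_t$.

Fix the corpus. For a set $U$ of words let $Y_t^U$ be the restriction of $Y_t$ to $A_t\cap U$. Using the same symbol for a law and its marginals, define
\begin{equation}
\ell_t(U)=\ln\frac{\nu_t(Y_t^U)}{\mu(Y_t^U)},\qquad I_t(U)=\E\,\ell_t(U),
\end{equation}
and let $\ell(U)$ and $I(U)$ be the sums over trials. The relative entropy $I_t(U)$ increases with $U$. It equals an additive function of $U$ minus the entropy of $Y_t^U$, so $I$ is supermodular:
\begin{equation}\label{super}
I(U\cup V)+I(U\cap V)\ge I(U)+I(V).
\end{equation}

Specifying one referent costs $\ln N$ nats. This suggests that we consider, for $z$ near one, any set $U_z$ that maximizes
\begin{equation}\label{var}
I(U)-z\,|U|\ln N .
\end{equation}
Maximality and Eq.\ (\ref{super}) give, for every $V$,
\begin{align}
I(V\cup U_z)-I(V)&\ge z\,|U_z\setminus V|\ln N,\label{gain}\\
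I(V)-I(V\cap U_z)&\le z\,|V\setminus U_z|\ln N.\label{loss}
\end{align}
For $h\ne h'$ let $n(h,h')$ be the number of utterances that contain both words, and put $n(h,h)=0$.

\begin{theorem}\label{th:ideal}
Let the noise laws $\nu_t$ be arbitrary, and let the corpus satisfy
\begin{equation}\label{Gamma}
\Gamma:=T/N+\sum_h\max_{h'}n(h,h')=o(N\ln N).
\end{equation}
A lexicon drawn from the posterior distribution names, on average, all but $o(N)$ of the words in $U_{1+\eta}$. No learner names, on average, more than $o(N)$ of the words outside $U_{1-\eta}$.
\end{theorem}

Some condition on repeated pairs is needed: under exchangeable noise, two words that always occur together cannot be told apart. The proof rests on two lemmas.

\begin{lemma}\label{le:conc}
There is $a>0$, depending only on $B$ and $\eta$, such that for $U\subset V$ and $v=|V\setminus U|$:

(a) if $I(V)-I(U)\le(1-\eta)v\ln N$, then $\Prob[\ell(V)-\ell(U)\ge(1-\eta/2)v\ln N]\le N^{-av}$;

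(b) if $I(V)-I(U)\ge(1+\eta)v\ln N$, then $\Prob[\ell(V)-\ell(U)\le(1+\eta/2)v\ln N]\le N^{-av}$.
\end{lemma}

\begin{proof}
For $0\le x\le B$ and $|\theta|\le1/2$, Taylor's formula in $\theta$ gives
\[
x^{1+\theta}\le x+\theta x\ln x+b\theta^2(x\ln x-x+1)
\]
with $b$ depending only on $B$. Indeed, the ratio of $x\ln^2x\,\max(x,1/x)^{1/2}$ to $x\ln x-x+1$ extends continuously to $[0,B]$. Take $x=\nu_t(y|Y_t^U)/\mu(y)$, where $y$ is a pattern on $A_t\cap(V\setminus U)$. Averaging over $y$ with law $\mu$, and then over $Y_t^U$, we get
\begin{equation}\label{mgf}
\E\,e^{\theta[\ell_t(V)-\ell_t(U)]}\le e^{(\theta+b\theta^2)[I_t(V)-I_t(U)]}.
\end{equation}
Multiply over trials and apply Markov's inequality, with a small positive $\theta$ for (a) and a small negative $\theta$ for (b).
\end{proof}

Let $Z^+(U)$ be the sum of $\prod_tL_t(\sigma)$ over the lexicons that agree with $\pi$ at least on $U$. Let $Z^=(V)$ be the same sum over the lexicons that agree with $\pi$ exactly on $V$.

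\begin{lemma}\label{le:Z}
With $\rho$ running over the permutations of $[N]\setminus V$,
\begin{align}
\E\left[(N-|U|)!\,e^{\ell(U)}/Z^+(U)\right]&\le e^{O(T/N)},\label{Zplus}\\
\E\left[Z^=(V)\,e^{-\ell(V)}\right]&\le e^{O(T/N)}\sum_\rho\prod_{h\notin V}B^{\,n(h,\rho(h))}.\label{Zeq}
\end{align}
\end{lemma}

\begin{proof}
Condition on the restriction of $\pi$ to $U$. The contexts then have density $Z^+(U)/(N-|U|)!$ relative to $Q$, and $\ell(U)$ is a function of them. The left side of Eq.\ (\ref{Zplus}) is thus at most $\E_Q\,e^{\ell(U)}=[1+O(1/N)]^T$.

Now fix $\pi$ and a lexicon $\sigma=\pi\circ\rho$ with agreement set $V$. Say that a trial has a collision if it contains both $h$ and $\rho(h)$ for some $h\notin V$. Without a collision, the objects $\sigma(A_t\setminus V)$ lie outside $\pi(A_t)$, so given $Y_t$ their pattern has law $\mu\,[1+O(1/N)]$. Summing Eq.\ (\ref{L}) over that pattern gives $\E[L_t(\sigma)\,|\,Y_t]=e^{\ell_t(V)}[1+O(1/N)]$. With a collision we use $L_t(\sigma)\le B\,\nu_t(Y_t^V)\le Be^{\ell_t(V)}$. The trials are independent, and at most $\sum_{h\notin V}n(h,\rho(h))$ of them have collisions.
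\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ideal}]
Put $G(U)=\ell(U)-|U|\ln N$. Apply Markov's inequality at level $e^N$ to Lemma \ref{le:Z}, take a union bound over the $2^N$ sets, and use $\ln k!=k\ln N+O(N)$ for $k\le N$. We find that whp, for all $U$ and $V$, the posterior probability of the agreement set $V$ is at most
\begin{equation}\label{post}
Z^=(V)/Z^+(U)\le\exp\left[G(V)-G(U)+O(N+\Gamma)\right].
\end{equation}
Fix $\epsilon>0$. If $|U_{1+\eta}\setminus V|\ge\epsilon N$, take $U=V\cup U_{1+\eta}$ and use Eq.\ (\ref{gain}) with Lemma \ref{le:conc}(b). If $|V\setminus U_{1-\eta}|\ge\epsilon N$, take $U=V\cap U_{1-\eta}$ and use Eq.\ (\ref{loss}) with Lemma \ref{le:conc}(a). Outside an event of probability $2^{N+1}N^{-a\epsilon N}$, every such $V$ has $G(V)-G(U)\le-(\eta\epsilon/2)N\ln N$. By Eqs.\ (\ref{Gamma}) and (\ref{post}), these sets have total posterior probability $o(1)$. As $\epsilon$ is arbitrary, both claims hold for a posterior sample $\sigma$.

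To pass to any learner, let $q_{hi}$ be the posterior probability that $\pi(h)=i$. The learner names $h$ with probability at most
\[
\E\max_iq_{hi}\le\Big(\E\sum_iq_{hi}^2\Big)^{1/2}=\Prob[\sigma(h)=\pi(h)]^{1/2}.
\]
By the Cauchy--Schwarz inequality, for any fixed set $S$ of words,
\begin{equation}\label{CS}
\E\,\#\{h\in S\text{ named}\}\le\left[N\,\E\,\#\{h\in S:\sigma(h)=\pi(h)\}\right]^{1/2}.
\end{equation}
Take $S=[N]\setminus U_{1-\eta}$.
\end{proof}

\subsection{Learning a large lexicon with random sampling}\label{sec:random}

In the rest of the paper the noise is exchangeable, with a fixed law $\nu\ne\mu$. This excludes only independent noise at $\gamma_c$, for which the contexts do not depend on $\pi$. Each utterance is the set of words obtained in $W$ independent draws with frequencies $f_1\ge\cdots\ge f_N$. We write $m_r=f_1+\cdots+f_r$.

Now $I_t(U)=D_j$ depends only on $j=|A_t\cap U|$, with $D_0=0$, $D_W>0$ and
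\begin{equation}
D_1=(1-\gamma)\ln\frac{1-\gamma}{1-\gamma_c}+\gamma\ln\frac{\gamma}{\gamma_c}.
\end{equation}
The increment $d_j=D_{j+1}-D_j$ is the evidence that a trial gives about a word when $j$ of its companions are known. By Eq.\ (\ref{super}) it does not decrease with $j$. Define
\begin{equation}\label{Phi}
\Phi(m)=\sum_{j=0}^W\binom Wjm^j(1-m)^{W-j}D_j,\qquad
\Phi'(m)=W\sum_{j=0}^{W-1}\binom{W-1}jm^j(1-m)^{W-1-j}d_j .
\end{equation}
The function $\Phi$ is convex and increases strictly from $0$ to $D_W$ on $[0,1]$.

\begin{corollary}\label{co:Tstar}
Let $T^*=N\ln N/D_W$. For uniform frequencies, the least possible learning error tends to $1$ if $T\le(1-\eta)T^*$ and to $0$ if $T\ge(1+\eta)T^*$. No corpus of length $T\le(1-\eta)T^*$, however chosen, allows the error to tend to $0$.
\end{corollary}

\begin{proof}
For the first claim we may take $T=(1\pm\eta)T^*$. Each $n(h,h')$ is binomial with mean $O(\ln N/N)$, so whp all are at most $2$ and Eq.\ (\ref{Gamma}) holds. By Hoeffding's inequality and a union bound, whp $I(U)=T\Phi(|U|/N)+o(N\ln N)$ for all $U$. We have $\Phi(m)\le mD_W$, with equality at both ends. Hence $|U_{1+\eta/2}|=N-o(N)$ for the upper sign and $|U_{1-\eta/2}|=o(N)$ for the lower sign, and Theorem \ref{th:ideal} applies.

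For any corpus, the mutual information between $\pi$ and the contexts is at most $T[D_W+O(1/N)]$. By Fano's inequality applied to each word, a vanishing error requires it to be at least $[1-o(1)]N\ln N$.
\end{proof}

Compare this with the minimal associative algorithm, for uniform frequencies and $\gamma<\gamma_c$. A typical word is heard $n\sim WT/N$ times, and its referent appears in a fraction $1-\gamma+o(1)$ of those trials. By Chernoff's bound, a given confounder does as well with probability at most $e^{-n[D_1-o(1)]}$. So the error vanishes for $T\ge(1+\eta)T_A$, where
\begin{equation}\label{TA}
T_A=\frac{N\ln N}{WD_1}=\frac{D_W}{WD_1}\,T^* .
\end{equation}
For $\gamma>\gamma_c$ the same holds if one picks the rarest object. Theorem \ref{th:stall} will show that $T_A$ is sharp. The difference $D_W-WD_1$ is the relative entropy between $\nu$ and the product of its marginals, so $T_A>T^*$ whenever the noise is correlated.

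For displaced speech, $D_j=jH-H_\gamma$ for $j\ge1$. Here $H=-(1-\gamma)\ln\kappa-\gamma\ln(1-\kappa)$, and $H_\gamma$ is the entropy of a bit of mean $\gamma$. With $W=4$, $\kappa=1/2$ and $\gamma=0.4$, for instance, $T_A\approx26\,T^*$.

\section{Bootstrapping associative algorithm}\label{sec:boot}

The ideal learner weighs $N!$ lexicons. A simpler strategy is to learn the words in order of frequency, using the earlier ones to interpret each trial. Let $J$ be the number of distinct words of $[r]$ obtained in $W-1$ draws, and define
\begin{equation}\label{Lambda}
g_r=W\,\E\,d_J,\qquad \Lambda_h=\frac{Tf_h\,g_{h-1}}{\ln N}.
\end{equation}
For small $f_h$, $\Lambda_h$ is the evidence about word $h$ once the earlier words are known, in units of $\ln N$.

The algorithm learns the words of $[r]$, starting from a hypothesis about the first $s$ words, which we call seeds. Put $\epsilon=\eta/20$. For a bit $x$ and a pattern $y$ on fewer than $W$ other words, let
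\begin{equation}\label{w}
w(x|y)=\ln\left[\epsilon+(1-\epsilon)\,\nu(x|y)/\mu(x)\right],
\end{equation}
with $w=0$ if $\nu(y)=0$. The steps are as follows.
\begin{enumerate}
\item Set aside $N$ trials for testing. Train on a Poisson number of the others, with mean $(1-\epsilon)T$.
\item A trial that contains $h$ and exactly $j$ earlier words has value $d_j$ for $h$, and is \emph{useful} for $h$ if $d_j>0$. Each word $s<h\le r$ keeps each of its useful trials independently, with a probability chosen so that the mean total value kept is $(1+\eta/2)\ln N$.
\item Guess distinct referents for the seeds. For $h=s+1,\ldots,r$, compute the confidences $p_{hi}=\sum_tw(x_t|y_t)$, summed over the trials kept by $h$. Here $x_t$ indicates whether $i\in X_t$, and $y_t$ is the pattern of $X_t$ on the objects assigned to the earlier words of $A_t$. Assign to $h$ an object of largest confidence among those not given to seeds.
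\item If several words share an object, the earliest keeps it and the others get unused objects.
\item Run steps 3 and 4 for each guess of the seeds. Output the candidate $\sigma$ with the largest average of $L_t(\sigma)\mathbf 1[A_t\subset[r]]$ over the test trials.
\end{enumerate}
The Poisson number and the thinning only simplify the proof, and for $s=0$ there is no search. For displaced speech, Eq.\ (\ref{w}) has a plain meaning. The learner reinforces the objects in view when the familiar referents are present, and the objects out of view when they are absent.

\begin{theorem}\label{th:boot}
In the setting of Sect.\ \ref{sec:random}, let $f_1\to0$ and $f_N\ge N^{-1-o(1)}$. There are constants $c>0$ and $s_0$, with $s_0=0$ if $\gamma\ne\gamma_c$, such that the following holds. If $s_0\le s\le N^{1-\eta}$, $r\ge\eta N$, and
\[
\Lambda_h\ge1+\eta\qquad\text{for all }s<h\le r,
\]
then whp the algorithm names all but $N^{1-c}$ of the words in $[r]$. It uses $N^{s+O(1)}T$ operations.
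\end{theorem}

\begin{proof}
Fix $\pi$. Since $\Lambda_r\ge1$ and $f_r\le1/(\eta N)$, $T$ is at least of order $N\ln N$, and step 1 is possible whp. Counting only utterances in which $h$ is drawn once, the mean total value available to $h$ is at least $(1-\epsilon)(1-f_h)^{W-1}\Lambda_h\ln N$. So step 2 is possible. Until the last part of the proof we follow the run in which the seeds are guessed correctly.

\emph{Shared trials.} The mean number of trials kept by $h$ is $\bar n_h=O(\ln N)$. Let $\bar n_{hh'}$ be the mean number of them that contain $h'\neq h$. For $\min(h,h')>W$ we claim that
\begin{equation}\label{share}
\bar n_{hh'}\le\frac{W}{\min(h,h')-W}\,\bar n_h .
\end{equation}
Take a sequence of $W$ draws that is useful for $h$ and contains $h'$. Replace $h'$ throughout by an unused word that precedes both $h$ and $h'$. There are at least $\min(h,h')-W$ choices. The new sequence is at least as probable, is still useful, and arises in at most $W$ ways. This proves Eq.\ (\ref{share}). If $\gamma\ne\gamma_c$, every trial containing $h$ is useful, and then also $\bar n_{hh'}\le W^2f_1\bar n_h$. We can therefore choose $s_0$ as stated so that, for large $N$, $B\bar n_{hh'}\le(\eta/40)\ln N$ for all $h,h'>s$.

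\emph{One word.} Let $p^*_{hi}$ be the confidences computed with the true referents of the earlier words. Let $\Delta_h$ be the lead of $\pi(h)$, in these confidences, over the best other object not given to a seed.

The weights are bounded. By concavity of the logarithm, a trial of value $d_j$ adds on average at least $(1-\epsilon)d_j$ to $p^*_{h\pi(h)}$. This confidence is thus a compound Poisson sum with mean at least $(1+0.4\eta)\ln N$. By Chernoff's bound it exceeds $(1+0.3\eta)\ln N$, except with probability at most a negative power of $N$.

Now take $i=\pi(h')$ with $h'>s$ and $h'\ne h$. A trial without $h'$ has $\E\,e^w=1+O(1/N)$, because $\sum_x\mu(x)e^{w(x|y)}=1$. A trial with $h'$ has $e^w\le B$. Hence $\E\exp p^*_{hi}\le\exp[o(1)+B\bar n_{hh'}]\le N^{\eta/20}$. The probability that some such $p^*_{hi}$ reaches $(1+0.1\eta)\ln N$ is then at most $N^{-\eta/20}$. So for some constant $a\in(0,1)$,
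\begin{equation}\label{margin}
\Prob[\Delta_h<0.2\eta\ln N]\le N^{-a}.
\end{equation}

\emph{Errors do not spread.} Call a word $s<h\le r$ \emph{bad} if $\Delta_h<0.1\eta\ln N$, and fix an integer $k>6W/a$. We show that whp every word keeps fewer than $k^2$ trials that contain a bad earlier word.

By Eq.\ (\ref{margin}), whp none of the first $N^{a/2}$ words is bad. For $h>h'>N^{a/2}$, Eq.\ (\ref{share}) gives $\bar n_{hh'}\le N^{-a/3}$. So whp, for all such pairs, $h'$ occurs in fewer than $k$ trials kept by $h$. If the claim fails for $h$, there must then be $k$ distinct trials kept by $h$ and $k$ distinct bad words $h_1,\ldots,h_k$, one in each trial.

The multivariate Mecke formula \cite{Last17} computes the mean of a sum over $k$-tuples of distinct Poisson points by adding $k$ points to the process and integrating them against the intensity. Adding $k$ trials changes each lead by $O(1)$. The mean number of these configurations is therefore at most
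\[
(W\bar n_h)^k\max_{h_1,\ldots,h_k}\Prob[\Delta_{h_1},\ldots,\Delta_{h_k}<0.2\eta\ln N],
\]
where the words are distinct. Finner's inequality \cite{Finner92} states that $\Prob[\bigcap E_l]\le\prod\Prob[E_l]^{1/W}$ if the events $E_l$ are functions of independent variables, each of which enters at most $W$ events. It applies here because trials with different utterances form independent Poisson processes, and $\Delta_{h'}$ depends only on those whose utterance contains $h'$. The mean number is thus at most $(W\bar n_h)^kN^{-ak/W}=o(1/N)$, which proves the claim.

Suppose that step 3 has named all words before $h$ that are not bad. By the claim, $p_{hi}=p^*_{hi}+O(1)$ for all $i$, so $h$ is named unless it is bad. By induction only bad words are missed. By Eq.\ (\ref{margin}) their total frequency is whp at most $N^{-a/2}$. Step 4 at most doubles this total, since a correct word can lose its object only to a more frequent wrong word, and each wrong word takes one object.

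\emph{Choosing the seeds.} Let $\xi(\sigma)$ be the total frequency of the words of $[r]$ that a candidate $\sigma$ gets wrong. As $L_t(\sigma)$ and $L_t(\pi)$ have the same norm under $Q$, the expected test score of $\sigma$ falls short of that of $\pi$ by
\[
\tfrac12\,\E\left\{\mathbf 1[A_t\subset[r]]\;\E_Q[L_t(\pi)-L_t(\sigma)]^2\right\}.
\]
This is at most $B^2W\xi(\sigma)$. It is also at least a constant times $\xi(\sigma)$, for the following reason. The function $\nu/\mu$ is symmetric and not constant, so it depends on each of its $W$ arguments. The inner mean is therefore bounded below when $|A_t|=W$ and $\sigma(A_t)\ne\pi(A_t)$. That happens if the first draw is a wrong word $h$ and the others are distinct words of $[r]\setminus\{h,\pi^{-1}\sigma(h)\}$. This event has probability at least $\xi(\sigma)[\eta-o(1)]^{W-1}$.

By Hoeffding's inequality, whp the scores of all the at most $N^s$ candidates are within $N^{-\eta/3}$ of their means. The output thus has $\xi=O(N^{-a/2}+N^{-\eta/3})$, and it misses at most $\xi/f_N\le N^{1-c}$ words.
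\end{proof}

\section{Effects of limited recall}\label{sec:recall}

Step 3 uses $O(\ln N)$ contexts for each new word. Could a cleverer learner advance where $\Lambda_h<1$ without reviewing a sizable part of its experience? We say that a learner \emph{recalls} $M$ contexts if it sees the whole corpus but inspects at most $M$ of the $X_t$. It may choose each in the light of those already inspected, and its computing power is unlimited.

\subsection{Where bootstrapping stalls}

\begin{theorem}\label{th:stall}
In the setting of Sect.\ \ref{sec:random}, suppose that a rank $0\le r<N$ satisfies
\[
\Lambda_{r+1}\le1-\eta,\qquad f_{r+1}=O(1/N),\qquad Tf_{r+1}=O(\ln N).
\]
There are constants $\delta,c>0$ such that whp the corpus has the following property. Every learner that is told the referents of the words in $[r]$ and recalls $\delta N\ln N$ contexts names, on average, at most $N^{1-c}$ other words. If instead it may recall $N^{c/2}$ contexts afresh for each word, it names $o(N)$ other words.
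\end{theorem}

\begin{proof}
Put $R=[r]$ and $f=f_{r+1}$, and let $\epsilon>0$ be a small constant. We consider all sets $V\subset[N]\setminus R$ of size $v\ge N^{1-\epsilon}$. There are at most $(eN^\epsilon)^v$ of each size.

\emph{The corpus.} The increments $I_t(R\cup V)-I_t(R)$ are independent and lie in $[0,D_W]$. Separating the cases of one draw and of several draws in $V$, their sum has mean at most
\[
T\left[vfg_r+D_WW^2(vf)^2\right]\le[1-\eta+O(v/N)]\,v\ln N .
\]
Choose $\delta_1>0$ so that the last bracket is at most $1-3\eta/4$ for $v\le\delta_1N$. By Chernoff's bound the sum then exceeds $(1-\eta/2)v\ln N$ with probability at most $N^{-a'v}$, where $a'>0$ does not depend on $\epsilon$. For $\epsilon<a'$, whp it does so for no such $V$. Put $\delta=\delta_1/(2D_W)$. For $v>\delta_1N$, any $\delta N\ln N$ increments add up to at most $(v/2)\ln N$. Thus, whatever trials are recalled,
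\begin{equation}\label{comp}
\sum_{t\ \mathrm{recalled}}[I_t(R\cup V)-I_t(R)]\le(1-\eta/2)\,v\ln N .
\end{equation}

Also, whp each word outside $R$ is uttered $O(\ln N)$ times and each pair of them at most twice. The matrix with entries $B^{n(h,h')}-1$, $h,h'\notin R$, then has row sums at most $\Theta=O(\ln N)$. Expanding the product, for the permutations $\rho$ of any $l$ of these words we get
\begin{equation}\label{perm}
\sum_\rho\prod_hB^{\,n(h,\rho(h))}\le\sum_{j=0}^l\binom lj\Theta^j(l-j)!\le l!\,e^\Theta=l!\,N^{O(1)}.
\end{equation}

\emph{The learner.} Fix such a corpus and the learner's random choices. Restrict $\ell$, $Z^+$ and $Z^=$ to the recalled trials, each counted once. The choice of a trial depends only on what the learner has seen. So the posterior is still proportional to $\prod_tL_t(\sigma)$, on the lexicons that agree with $\pi$ on $R$. Each newly recalled context has its original conditional law. The one-trial estimates in the proofs of Lemmas \ref{le:conc} and \ref{le:Z} therefore multiply, with supermartingales in place of independent products. Hence Lemma \ref{le:Z} holds with $T$ replaced by $\delta N\ln N$, and Lemma \ref{le:conc}(a) applies through Eq.\ (\ref{comp}), with $\eta/2$ in place of $\eta$.

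By Eq.\ (\ref{perm}), Markov's inequality and a union bound, for small $\epsilon$ the following hold for all our sets $V$ with probability $1-O(1/N)$:
\begin{align*}
\ell(R\cup V)-\ell(R)&\le(1-\eta/4)\,v\ln N,\\
Z^=(R\cup V)&\le N^{\eta v/16}(N-r-v)!\,e^{\ell(R\cup V)},\\
Z^+(R)&\ge N^{-O(1)}(N-r)!\,e^{\ell(R)}.
\end{align*}
We have $(N-r)!/(N-r-v)!\ge v!\ge(N^{1-\epsilon}/e)^v$. So these agreement sets have total posterior probability at most
\[
N^{O(1)}\sum_{v\ge N^{1-\epsilon}}\left(e^2N^{2\epsilon-3\eta/16}\right)^v=O(1/N)
\]
when $\epsilon<\eta/16$. A posterior sample thus names on average at most $N^{1-\epsilon}+O(1)$ words outside $R$. Equation (\ref{CS}) gives the first claim with $c=\epsilon/3$.

For the second claim, split the words into $O(N^{c/2})$ groups of at most $N^{1-c/2}$ words. Each group needs at most $N$ contexts, so on average at most $N^{1-c}$ of its words outside $R$ are named.
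\end{proof}

For uniform frequencies and $\gamma\ne\gamma_c$ we have $\Lambda_1=T/T_A$, and Theorem \ref{th:stall} applies with $r=0$ whenever $T\le(1-\eta)T_A$. \emph{Counting co-occurrences therefore has the best threshold among all learners that recall at most $N^{c/2}$ contexts per word.} Between $T^*$ and $T_A$, the contexts taken together determine almost every word, but no learner can extract a positive fraction of the words from a small enough fraction of them.

\subsection{Uniform sampling near the critical noise}

At $\gamma_c$ the gap becomes a power of $N$, and it extends to statistics that use all the data. A \emph{statistic of order $M$} is a sum of terms, each depending on the corpus and on at most $M$ contexts. The confidences of the minimal algorithm have order one. Below, $\E_Q$ refers to a random corpus with independent uniform contexts.

\begin{theorem}\label{th:order}
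Let the frequencies be uniform and the noise exchangeable, with $\nu$ allowed to depend on $N$. For large $N$, every statistic $\phi$ of order $M$ satisfies, for all $h$ and $i$,
\begin{equation}\label{ld}
\left(\E[\phi\,|\,\pi(h)=i]-\E_Q\phi\right)^2\le\left[\exp(u+e^u-1)-1\right]\mathrm{Var}_Q\,\phi,\qquad
u=c\,\frac{T(\gamma-\gamma_c)^2+\sqrt{MT}}{N},
\end{equation}
where $c$ depends only on $W$ and $\kappa$. If $u=O(1)$, a learner that recalls $M$ contexts names a given word with probability $O(N^{-1/2})$.
\end{theorem}

\begin{proof}
Given $\pi(h)=i$, the data have density $\sum_{S\subset[T]}\E_\sigma\prod_{t\in S}[L_t(\sigma)-1]$ relative to $Q$, where $\sigma$ is uniform subject to $\sigma(h)=i$. Each factor has mean zero given the corpus. So the terms are orthogonal to each other, and those with $|S|>M$ are orthogonal to $\phi$. The sum of the others has squared norm
\begin{equation}\label{norm}
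\mathcal N=\sum_{l\le M}\binom Tl\E_\rho\,\psi(\rho)^l,\qquad \psi(\rho)=\E_Q[L_t(\sigma)L_t(\sigma\circ\rho)]-1,
\end{equation}
with $\rho$ uniform among the permutations that fix $h$. By the Cauchy--Schwarz inequality it suffices to show that $\mathcal N\le\exp(u+e^u-1)$.

Condition on $|A_t|=j$. The functions on $j$-sets split into irreducible representations of the symmetric group, of shapes $(N-k,k)$ with $k=0,\ldots,j$, each occurring once \cite{Diaconis88}. Their characters $\chi_k$ have dimensions $\binom Nk-\binom N{k-1}$. Let $\mathcal T$ send a function of the context to its conditional mean given the set of referents. By Schur's lemma $\mathcal T\mathcal T^*$ is a scalar $\lambda_k\ge0$ on the $k$th component, with $\lambda_0=1$. Taking the trace of $\rho\,\mathcal T\mathcal T^*$ gives $\psi=\sum_{k\ge1}\lambda_k\chi_k$.

At the identity $\psi\le B$, so $\lambda_k=O(N^{-k})$. Next, $\mathcal T$ sends $\mathbf 1[i'\in X]-\kappa$ to the function equal to $\gamma_c-\gamma$ if $i'$ is a referent and to $-j(\gamma_c-\gamma)/(N-j)$ otherwise. The functions on $K$-sets also contain the shape $(N-1,1)$ only once, so comparing norms gives
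\[
\lambda_1=\frac{j(\gamma-\gamma_c)^2}{(N-j)\kappa(1-\kappa)}.
\]
The resulting bounds persist when we average over $j$.

Let $F(\rho)$ be the number of fixed points of $\rho$. Then $F^k$ is the character of a representation that contains the shape $(N-k,k)$. The average of a product of characters over a subgroup is nonnegative, so replacing $\chi_k$ by $F^k$ can only increase Eq.\ (\ref{norm}). Since $F\le N$ and $(2l)!/l!\le(2M)^l$ for $l\le M$,
\[
\mathcal N\le\E\sum_{l\le M}\frac{(xF+yF^2)^l}{l!}\le\E\,e^{xF}\sum_{l\le M}\frac{(2MyF^2)^l}{(2l)!}\le\E\,e^{(x+\sqrt{2My})F},
\]
with $x=O[T(\gamma-\gamma_c)^2/N]$ and $y=O(T/N^2)$. The variable $F-1$ counts the fixed points of a uniform permutation, so its factorial moments are at most one. Hence $\E\,e^{uF}\le\exp(u+e^u-1)$, which proves Eq.\ (\ref{ld}).

For a learner that recalls $M$ contexts, the probability $\phi_i$ of answering $i$ is a statistic of order $M$, and $\sum_i\phi_i=1$. Its success probability is at most $N^{-1}\sum_i(\mathcal N\,\E_Q\phi_i)^{1/2}\le(\mathcal N/N)^{1/2}$.
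\end{proof}

At $\gamma_c$, statistics of order $M$ thus show a vanishing signal-to-noise ratio when $T=o(N^2/M)$. Bootstrapping has a similar trade-off. Suppose that $\gamma=\gamma_c$ and $D_2>0$, as for displaced speech with $W\ge2$. Then $g_r\ge WD_2m_r$. By Theorem \ref{th:boot}, with $s_0\le s\le N^{1-\eta}$ seeds,
\begin{equation}\label{seeds}
T=\frac{2N^2\ln N}{WD_2\,s}
\end{equation}
trials suffice under uniform sampling. In particular, $O(N^2\ln N)$ trials suffice in polynomial time, whereas the ideal learner needs only $O(N\ln N)$.

\section{Optimal word frequencies}\label{sec:law}

Under uniform sampling and correlated noise, the first words receive too little evidence and the last receive more than they need. The remedy is to give every word the same share. We choose the frequencies so that
\begin{equation}\label{law}
\Phi(m_r)=D_W\,r/N,\qquad r=0,1,\ldots,N .
\end{equation}
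They do not increase with rank, because $\Phi$ is convex.

\begin{theorem}\label{th:law}
Consider the setting of Sect.\ \ref{sec:random}, at any noise level.

(a) For the frequencies (\ref{law}) and $T=(1+\eta)T^*$, the bootstrapping algorithm, run with tolerance $\eta/2$, has vanishing learning error and takes polynomial time. It needs a bounded number of seeds, and none if $\gamma\ne\gamma_c$.

(b) Suppose instead that $\max_r|\Phi(m_r)/D_W-r/N|\ge\zeta$ for a fixed $\zeta>0$. Then for $\eta<\zeta/5$, $T=(1+\eta)T^*$ and large $N$, some rank $r\le(1-\eta)N$ satisfies the hypotheses of Theorem \ref{th:stall}.
\end{theorem}

\begin{proof}
(a) By Eq.\ (\ref{Phi}), neither $\Phi(m)/m^W$ nor $\Phi'(m)/m^W$ increases with $m$. Thus $r=\Phi(m_r)/\Phi(f_1)\le(m_r/f_1)^W$, that is, $f_1/m_r\le r^{-1/W}$. In particular $f_1\to0$. Convexity gives $f_h\Phi'(m_h)\ge D_W/N$. Hence $f_N\ge D_W/[N\Phi'(1)]$ and
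\[
\Lambda_{r+1}\ge(1+\eta)\,g_r/\Phi'(m_{r+1}).
\]
The quantities $g_r$ and $\Phi'(m_r)$ differ only because draws may repeat. Given how many draws fall in $[r]$, they are distinct except with probability at most $W^2f_1/m_r$. Since also $m_{r+1}/m_r\le1+1/r$,
\[
g_r/\Phi'(m_{r+1})\ge\left(1-W^2r^{-1/W}\right)(1+1/r)^{-W}.
\]
So $\Lambda_h\ge1+\eta/2$ beyond a bounded rank. If $\gamma\ne\gamma_c$, then $\Phi'\ge WD_1>0$ and $f_1=O(1/N)$, so the ratio is $1-O(1/N)$ for all $r\ge0$. Theorem \ref{th:boot} with $r=N$ completes the proof.

(b) Suppose that $\Lambda_{r+1}>1-\eta$ for all $\eta N\le r\le(1-\eta)N$. As $g_r\le\Phi'(m_r)$, for these ranks
\[
\Phi(m_{r+1})-\Phi(m_r)\ge f_{r+1}g_r\ge(1-2\eta)D_W/N .
\]
All $N$ increments are nonnegative and they add up to $D_W$. This forces $|\Phi(m_r)/D_W-r/N|\le4\eta+O(1/N)$ for all $r$, a contradiction. So $\Lambda_{r+1}\le1-\eta$ at some rank in this range, and there $f_{r+1}\le1/(\eta N)$.
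\end{proof}

By Corollary \ref{co:Tstar}, no corpus and no learner can improve on part (a) by a constant factor. Part (b) says that Eq.\ (\ref{law}) is asymptotically the only cumulative frequency law that avoids a stall just above $T^*$.

For independent noise $\Phi$ is linear and the optimal frequencies are uniform. For any correlated noise they are skewed. Displaced speech has $\Phi(m)=WHm-H_\gamma[1-(1-m)^W]$. For two-word utterances at $\gamma_c$ we have $\Phi(m)=D_2m^2$, and the optimum is the power law
\begin{equation}
f_r=\frac{\sqrt r-\sqrt{r-1}}{\sqrt N}\approx\frac1{2\sqrt{rN}} .
\end{equation}
Zipf's law $f_h\propto1/h$ is not optimal, but it also removes the polynomial gap at $\gamma_c$ when $D_2>0$. It makes $f_hm_{h-1}$ at least of order $1/(N\ln N)$ for all $h\ge2$. By Theorem \ref{th:boot}, $O(N\ln^2N)$ trials then suffice in polynomial time.

\section{Discussion}\label{sec:disc}

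The one-word scenario, the out-of-context noise and the value of $\gamma_c$ come from Refs.\ \cite{Smith06,TF12,TF12b}, and the impossibility argument given there is correct for one-word trials. That knowledge of some words helps with others is a familiar theme in simulations and experiments \cite{Siskind96,Frank09,Kachergis09}. Analytically, it has been treated through mutual exclusivity \cite{Reisenauer13}. The mechanism studied here is different: a known word helps by revealing the state of the noise. To our knowledge, the thresholds, the bounds for limited recall and the optimal frequency law for this scenario are new.

Several ideas are borrowed from other fields. Words in a common utterance resemble the users of a multiple-access channel, where decodable subsets obey conditions like Eqs.\ (\ref{gain}) and (\ref{loss}) \cite{Motahari11,Bandemer15}. Related descriptions of partial recovery are known for planted subgraphs \cite{Lee25} and multi-view matchings \cite{Wang26}. Equation (\ref{Zplus}) is a form of the planting trick \cite{Achlioptas08}. The law (\ref{law}) is the counterpart of the power allocation that lets successive decoding of sparse superposition codes reach capacity \cite{Joseph14}. Theorem \ref{th:order} uses the low-degree likelihood ratio \cite{Kunisky19}, with degree counted in samples as in Ref.\ \cite{Brennan21}.

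The results have definite limits. The large-lexicon theorems require contexts proportional to $N$, and only Proposition \ref{pr:rate} covers small contexts. Confounders are uniform, and the algorithm is given the noise law and the word frequencies. Theorems \ref{th:stall} and \ref{th:order} are unconditional, but they concern limited recall and statistics of limited order. We conjecture, and have not proved, that under uniform sampling no polynomial-time learner improves on $T_A$ by a constant factor at fixed $\gamma\ne\gamma_c$.

The analysis also suggests an experiment. One can present the same utterances to two groups, with the same probability $\gamma$ that a referent is missing, independently for one group and utterance by utterance for the other. The mean word--object counts are then identical, whereas the information per trial is $WD_1$ in the first condition and $D_W$ in the second. An advantage for the second group, appearing when some words are frequent or taught beforehand, would indicate that people use the words they know to decide which scenes to trust.

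\end{document}
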